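\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ii}{\mathrm{i}}

\title{{\huge Sharp Loss Thresholds for Load-Flow Existence and Uniqueness in DC Distribution Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the line losses of a DC network, which has one slack bus and constant-power injections of either sign, with the short-circuit power of its weakest bus. For every topology, a positive load-flow solution exists if the loss computed from the lossless flows is below the fraction $(1-\sin d)/(4+4\sin d)=0.0487\ldots$, where $d=\cos d$. At most one positive solution has an actual loss below the fraction $\cos^2(\pi/\sqrt8)=0.1971\ldots$ Both constants are best possible. We also characterize the best constants for every voltage band.
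\end{abstract}

\section{Introduction}
Chen and Wang \cite{CW} study whether a DC network has a unique load-flow solution within given voltage and current limits. Their uniqueness condition is the infeasibility of a non-convex program, $\mathrm{P2}$, which involves the limits but not the injections. Current limits cap the heat that the lines dissipate. This suggests a question: how large must the losses be before uniqueness, or existence, can fail?

For a single line, voltage collapse occurs when the actual loss is $1/4$ of the short-circuit power. The loss computed from the lossless flow is then $1/16$ of it. We show that both values are too optimistic in networks with generation, and we find the exact values that replace them. For each voltage band, the existence threshold has a closed form. The uniqueness threshold is given by a planar shortest-path problem, which we solve explicitly for a range of bands that includes $\pm10\%$. The resulting tests can exceed the explicit conditions of \cite{CuiSun,WCW} by an unbounded factor. They also give sufficient conditions for radial AC networks without shunts.

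\section{Problem Formulation}
We use the model of \cite{CW}. The network is connected, and may be radial or meshed. Bus $0$ is the slack bus, with $v_0=1$ in per unit, and buses $1,\dots,N$ have constant power injections. The line $nk$ has conductance $g_{nk}>0$. A \emph{state} is a vector $v=(v_1,\dots,v_N)$ of positive voltages. The load-flow equations are
\begin{equation}\label{eq:lf}
P_n(v):=v_n\sum_{k}g_{nk}(v_n-v_k)=p_n,\quad 1\le n\le N.
\end{equation}
For given $0<m<1<M$, the security constraints are
\begin{align}
m<v_n&<M &&\text{at every bus},\label{eq:volt}\\
|g_{nk}(v_n-v_k)|&<i^{\max}_{nk} &&\text{on every line}.\label{eq:curr}
\end{align}

Operations and inequalities on vectors are entrywise, and $\sum_{nk}$ counts each line once. A \emph{feeder} is a path that starts at the slack bus. We write
\begin{itemize}
\item $Y$ for the conductance Laplacian without row and column $0$, and $Z=Y^{-1}\ge0$;
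\item $R=\max_nZ_{nn}$, so that $1/R$ is the short-circuit power of the weakest bus;
\item $L(y)=\sum_{nk}g_{nk}(y_n-y_k)^2$, so that $L(v)$ is the actual loss;
\item $F_{nk}(p)=g_{nk}((Zp)_n-(Zp)_k)$ for the lossless flows, with $(Zp)_0=0$;
\item $\sigma(p)=\sqrt{R\,p^\top Zp}$, where $p^\top Zp=\sum_{nk}F_{nk}^2/g_{nk}$ is the \emph{nominal loss}.
\end{itemize}
If $y_0=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(p^\top y)^2\le (p^\top Zp)\,L(y),\qquad y_n^2\le R\,L(y).
\end{equation}
The Jacobian of $P$ is $J(v)=\operatorname{diag}(v)H(v)$, where
\[
H(v)=Y+\operatorname{diag}\big(P(v)/v^2\big).
\]
The program $\mathrm{P2}$ is feasible exactly when $J$ is singular at some state that satisfies the non-strict forms of \eqref{eq:volt}--\eqref{eq:curr}.

Our problem is to find the largest bound on $\sigma(p)$ that guarantees existence, and the largest bound on $RL(v)$ that guarantees uniqueness, in all networks.

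\section{Main Results}
\subsection{Existence}
Let $d=0.7390\ldots$ solve $d=\cos d$, and let $m_*=1/(1+\sin d)=0.5975\ldots$ For $u\ge m_*$, define
\begin{equation}\label{eq:kappa}
\kappa(u)=u^2\int_0^{|1-1/u|}\sqrt{1-y^2}\,dy .
\end{equation}
We put $\bar m=\max\{m,m_*\}$ and
\[
\kappa_*=\kappa(m_*)=\frac{\cos d}{2(1+\sin d)}=0.2208\ldots
\]

\begin{thm}\label{thm:exist}
Suppose that $\sigma(p)<\kappa(\bar m)$.
\begin{enumerate}
\item Equations \eqref{eq:lf} have exactly one solution with $v>\bar m$. Every state $w$ with $P(w)\le p$ satisfies $w\le v$.
\item If also $\sigma(p)<\kappa(M)$, then $v$ satisfies \eqref{eq:volt}.
\item If $|F_{nk}(p)|+p^\top Zp/\bar m^4\le\bar m\,i^{\max}_{nk}$ on every line, then $v$ satisfies \eqref{eq:curr}.
\end{enumerate}
\end{thm}

In particular, a nominal loss below $\kappa_*^2/R$ guarantees solvability. The next theorem shows that the bounds on $\sigma(p)$ cannot be raised. We make no such claim for item 3.

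\begin{thm}\label{thm:sharp}
Let $\varepsilon>0$.
\begin{enumerate}
\item On some feeder, there is an injection with $\sigma(p)\le\kappa_*+\varepsilon$ for which \eqref{eq:lf} has no positive solution.
\item On some feeder, there is an injection with $\sigma(p)\le\min\{\kappa(\bar m),\kappa(M)\}+\varepsilon$ for which \eqref{eq:lf}--\eqref{eq:volt} have no solution.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:exist}
Without security constraints, solvability can be decided by a linear matrix inequality \cite{JDS}. Explicit sufficient conditions appear in \cite{BZ,SDB,WBLP,TK,CuiSun}. Cui and Sun show that theirs dominates those of \cite{BZ,SDB,WBLP}. It requires
\[
\|Z|p|\|_\infty-\|Zp\|_\infty\le1
\]
\cite[Thm.~3.1]{CuiSun}. Consider a feeder of $N\ge2$ lines of resistance $1/N$ whose lossless flows alternate between $c$ and $-c$. The left side equals $c(N-1/N)$, so the requirement forces $c=O(1/N)$. On the other hand $\sigma(p)=c$, and Theorem~\ref{thm:exist} gives a solution for all $c<0.2208$ and all $N$.

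Theorem~\ref{thm:exist} does not contain the earlier conditions. For example, when $p\le0$, the condition $4\|Zp\|_\infty<1$ of \cite{SDB} is less restrictive.
\end{rem}

\subsection{Uniqueness}
For a piecewise $C^1$ path $s\mapsto(V,z)$ in the rectangle $[m,M]\times[0,1]$, let
\begin{equation}\label{eq:metric}
\Omega=(1-z^2)\dot V^2+\tfrac12(V\dot z+2z\dot V)^2,
\end{equation}
and call $\int\sqrt\Omega\,ds$ its length. Let $D=D(m,M)$ be the infimum of the lengths of paths from $(1,0)$ to the side $z=1$. This number does not depend on the network.

\begin{thm}\label{thm:unique}
The threshold for uniqueness is $D^2$, in the following sense.
\begin{enumerate}
\item On the set of states with $m\le v\le M$ and $RL(v)<D^2$, the matrix $H(v)$ is positive definite and $P$ is injective.
\item If the current limits satisfy
\begin{equation}\label{eq:rated}
R\sum_{nk}(i^{\max}_{nk})^2/g_{nk}<D^2,
\end{equation}
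then $\mathrm{P2}$ is infeasible, and \eqref{eq:lf}--\eqref{eq:curr} have at most one solution for each $p$.
\item If $D^2$ is replaced by any larger number, then some feeder and current limits satisfy \eqref{eq:rated} although \eqref{eq:lf}--\eqref{eq:curr} have two solutions for some $p$.
\end{enumerate}
\end{thm}

To evaluate $D$, let $\omega=\pi/\sqrt8$, $\mu=\max\{\sqrt2\,m,\sin\omega\}$, and
\[
\Lambda(m)=\cos^2\omega+(\mu-\sin\omega)^2 .
\]

\begin{thm}\label{thm:value}
For every band, $\Lambda(m)\le D^2\le1/2$. Moreover, $D^2=\Lambda(m)$ if some $\beta\in[0,\omega)$ satisfies
\begin{equation}\label{eq:fit}
\max\{\cos\beta,\ \mu\sin(\omega-\beta)\}\le M\cos(\sqrt2\beta).
\end{equation}
\end{thm}

Condition \eqref{eq:fit} holds with $\beta=0$ if $m\le0.78$. It holds with $\beta=1/4$ if $m\le0.9$ and $M\ge1.04$. Thus the exact threshold for the $\pm10\%$ band is $\Lambda(0.9)=0.3391\ldots$

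Any two states lie in a common band, and $\Lambda(m)=\cos^2\omega$ for $m\le0.63$. Hence, without voltage limits, $J$ is non-singular and $P$ is injective on the set of states with
\begin{equation}\label{eq:universal}
RL(v)<\cos^2(\pi/\sqrt8),
\end{equation}
and this constant is best possible.

\begin{rem}
Two lines suffice to go below the single-line values $1/4$ and $1/16$. Take $g_{01}=1$, $g_{12}=20$ and $v=(2/3,3/5)$, so that $p=(2/3,-4/5)$. Then $J(v)(8,9)^\top=0$, while $RL(v)=0.21$ and $\sigma(p)^2=98/1875<0.053$.
\end{rem}

\begin{rem}
The closest earlier result that we know is \cite[Thm.~2]{LR}. It certifies the positivity of a DC power-flow determinant by weighting each line loss with the effective resistances of its two ends and with the factor $M^2/m^4$. If every resistance is bounded by $R$, that test reads $RL<m^4/(2M^2)$. The right side is $0.2711\ldots$ for the $\pm10\%$ band and tends to zero with $m$. The weighted test itself is not implied by ours.

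Another non-singularity condition is $v>Z(|p|/v)$ \cite{WCW}. On the feeder of Remark~\ref{rem:exist}, with line currents alternating between $c$ and $-c$, it forces $c=O(1/N)$. Condition \eqref{eq:universal} allows all $c<0.444$. Since our tests sum over all lines, they should be applied separately to parts of a network that meet only at the slack bus.
\end{rem}

\subsection{Radial AC Networks}
Consider a single-phase radial AC network with slack voltage $1$, constant-power buses and no shunts. The line that feeds bus $n$ has impedance $\underline z_n\ne0$ and current $I_n$. Let $F_n$ be the total complex net demand of the buses fed through this line. Put $r_n=|\underline z_n|$, and let $R$ be the largest sum of the $r_n$ along a path from the slack bus.

\begin{cor}\label{cor:ac}
The following hold for arbitrary impedance angles.
\begin{enumerate}
\item If $R\sum_nr_n|F_n|^2<\kappa(\bar m)^2$, then there is a load-flow solution with $|v|>\bar m$.
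\item On the set of voltage vectors with $R\sum_nr_n|I_n|^2<\cos^2\omega$, the load-flow Jacobian is non-singular, and each injection has at most one solution.
\end{enumerate}
\end{cor}

\section{Proofs}
We use two known properties of \eqref{eq:lf}. First, $P_n=\sum_kg_{nk}\big(v_n^2-\sqrt{v_n^2v_k^2}\big)$ is convex in the squared voltages; see \cite{DMS,TK} for earlier uses of these variables. Second, since $P$ is quadratic,
\begin{equation}\label{eq:mid}
P(v)-P(w)=J\big(\tfrac{v+w}2\big)(v-w).
\end{equation}

\subsection{Proof of Theorem \ref{thm:exist}}
For $u=1/(1+\sin t)$ with $0\le t\le d$, we have
\[
\kappa=\frac{t+\sin t\cos t}{2(1+\sin t)^2},\qquad
\frac{d\kappa}{dt}=\frac{\cos t\,(\cos t-t)}{(1+\sin t)^3}.
\]
Thus $\kappa$ decreases strictly on $[m_*,1]$, and $\kappa'(m_*)=0$. On $[1,\infty)$, it increases to infinity.

We next construct the extremal voltage profile. Fix $u\ge m_*$ with $u\ne1$, and let $\tau=\arcsin|1-1/u|$. For $0\le t\le\tau$, put
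\begin{align*}
a&=t-\tau+\operatorname{sign}(1-u)\cos\tau, & b&=a+\sin t\cos t,\\
V&=u(1+a\tan t), & r&=\frac{u^2b^2}{2\cos^2t},\\
\psi&=\tfrac14u^2(a^2-\cos^2t).
\end{align*}
Then $V(0)=u$, $V(\tau)=1$, $\psi(\tau)=0$, and
\begin{equation}\label{eq:deriv}
b'=2\cos^2t,\quad V'=\frac{ub}{\cos^2t},\quad \psi'=\frac{u^2b}2 .
\end{equation}
If $u<1$, then $\tau\le d$, so $b(0)=\cos\tau-\tau\ge0$, with equality only for $u=m_*$. If $u>1$, then $b(\tau)=-\cos\tau\,(1-\sin\tau)<0$. In both cases $b\ne0$ on $(0,\tau]$, so $V$ is strictly monotone. Differentiation also gives $r=\frac12u^2\cos^2t+2(\psi\tan t)'$. Hence
\begin{equation}\label{eq:intr}
\int_0^\tau r\,dt=\frac{u^2}2\int_0^\tau\cos^2t\,dt=\frac{\kappa(u)}2 .
\end{equation}

The following estimate is obtained by testing \eqref{eq:lf} against a function of the solution, as is customary for elliptic equations.

\begin{lem}\label{lem:apriori}
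Let $v$ be a state. We have $\sigma(p)\ge\kappa(u)$ in each of the following cases:
\begin{enumerate}
\item $P(v)\ge p$ and $u=\min_nv_n\in[m_*,1)$;
\item $P(v)=p$ and $u=\max_nv_n>1$.
\end{enumerate}
\end{lem}

\begin{proof}
Between $u$ and $1$, define $\Psi$ and $f$ by
\[
\Psi(V(t))=\psi(t),\qquad f(V(t))=\int_t^\tau r .
\]
Extend both by zero on the other side of $1$. By \eqref{eq:deriv}, at the point $V(t)$ we have $\Psi'=\frac12u\cos^2t$ and $f'=-\frac12ub$. Both functions are therefore Lipschitz, and $\Psi\le0$ in case 1. Moreover, at this point,
\begin{align*}
\Psi+V\Psi'-\Psi'^2
&=\tfrac14u^2\big(a^2+2a\sin t\cos t+\sin^2t\cos^2t\big)\\
&=f'^2 .
\end{align*}
So $(y\Psi(y))'=\Psi'(y)^2+f'(y)^2$ almost everywhere. Let $\Delta$ denote the difference across a line. Integrating this identity and applying Cauchy--Schwarz gives
\[
\Delta v\,\Delta(v\Psi(v))\ge(\Delta\Psi(v))^2+(\Delta f(v))^2 .
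\]
We multiply by $g_{nk}$ and sum over the lines. Since $\Psi(1)=f(1)=0$, and $f(u)=\kappa(u)/2$ by \eqref{eq:intr}, we obtain from \eqref{eq:cs}
\begin{align*}
p^\top\Psi(v)&\ge P(v)^\top\Psi(v)\ge L(\Psi(v))+L(f(v))\\
&\ge L(\Psi(v))+\frac{\kappa(u)^2}{4R}\ge\kappa(u)\sqrt{L(\Psi(v))/R}.
\end{align*}
By \eqref{eq:cs} again, $p^\top\Psi(v)\le\sigma(p)\sqrt{L(\Psi(v))/R}$. Finally, $L(\Psi(v))>0$ because $\Psi(u)\ne0$.
\end{proof}

\begin{proof}[Proof of the theorem]
First, we prove existence. Choose $M'>1$ with $\kappa(M')>\sigma(p)$. By Lemma~\ref{lem:apriori}, the equation $P(v)=\theta p$ has no solution on the boundary of the box $(\bar m,M')^N$ for any $\theta\in[0,1]$. For $\theta=0$, its only positive solution is $v=1$, where $\det J=\det Y>0$. By homotopy invariance of the Brouwer degree, the box contains a solution $v$ for $\theta=1$. Under the assumption of item 2, we can take $M'=M$.

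Next, let $v>\bar m$ be any solution, and let $w$ be a state with $P(w)\le p$. Suppose that $w_n>v_n$ for some $n$. Then there is $\theta>0$ for which the state $\tilde v$ given by
\[
\tilde v^2=v^2+\theta(v^2-w^2)
\]
has minimum $\bar m$. By convexity, $(1+\theta)p\le P(\tilde v)+\theta P(w)$. Thus $P(\tilde v)\ge p$, which contradicts Lemma~\ref{lem:apriori}. Hence $w\le v$, and uniqueness follows.

Finally, we bound the currents. We have $L(v)=p^\top(1-1/v)$ and $L(1-1/v)\le L(v)/\bar m^4$. By \eqref{eq:cs}, it follows that $L(v)\le p^\top Zp/\bar m^4$. Put $\lambda_n=\frac12\sum_kg_{nk}(v_n-v_k)^2$. Then \eqref{eq:lf} reads $p=\frac12Y(v^2-1)+\lambda$, so
\[
\tfrac12(v_n+v_k)\,g_{nk}(v_n-v_k)=F_{nk}(p)-F_{nk}(\lambda).
\]
A unit current injected at one bus produces a current of at most $1$ in each line. Therefore $|F_{nk}(\lambda)|\le\sum_{j\ge1}\lambda_j\le L(v)$. Since $(v_n+v_k)/2>\bar m$, item 3 follows.
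\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
First, we turn the profile into a feeder. Fix $u>m_*$ with $u\ne1$, so that $b\ne0$ on $[0,\tau]$. Let $t_n=\tau(1-n/N)$. Give bus $n$ the voltage $v_n=V(t_n)$, and give the line from $n-1$ to $n$ the resistance $r_n=\int_{t_n}^{t_{n-1}}r$. Set $p=P(v)$. Then $v_N=u$, and $R=\kappa(u)/2$ by \eqref{eq:intr}.

The current $I_n$ from $n-1$ to $n$ is a weighted average of $I:=V'/r=2/(ub)$ over $[t_n,t_{n-1}]$. The lossless flow on this line is
\[
-\sum_{j\ge n}p_j=v_nI_n-\sum_{j>n}r_jI_j^2 .
\]
As $N\to\infty$, its difference from $F(t_n)$ tends to zero uniformly, where
\[
F(t)=VI-\int_0^t rI^2=\frac{2(1+a\tan t)}b-2\tan t=\frac{2\cos^2t}b .
\]
Consequently $p^\top Zp\to\int_0^\tau rF^2=2\kappa(u)$, and
\begin{equation}\label{eq:limit}
\sigma(p)\to\kappa(u).
\end{equation}
If $\kappa(u)<\kappa_*$ and $N$ is large, Theorem~\ref{thm:exist} applies with $\bar m=m_*$, and $v$ is the solution described there.

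Next, we prove item 1. Suppose that every injection with $\sigma\le c:=\kappa_*+\varepsilon$ has a positive solution on every feeder. Fix $m_*<u<u'<1$ and $0<c'<\kappa(u')$. Take the above feeder for $u$, with $N$ so large that $c'<\sigma<\kappa_*$, where $\sigma=\sigma(p)$.

Theorem~\ref{thm:exist} gives a state $w'>u'$ with $P(w')=(c'/\sigma)p$. Our assumption gives a state $w''$ with $P(w'')=(c/\sigma)p$. Define
\[
\theta=\frac{c-\sigma}{c-c'},\qquad w^2=\theta w'^2+(1-\theta)w''^2 .
\]
By convexity, $P(w)\le p$. Hence $w\le v$, and bus $N$ yields $u^2\ge\theta u'^2$. We let $N\to\infty$, then $c'\to\kappa(u')$ and $u\to m_*$. After rearranging,
\[
m_*^2\big(\kappa_*-\kappa(u')\big)\ge\varepsilon(u'^2-m_*^2).
\]
This is false for $u'$ close to $m_*$, because $\kappa'(m_*)=0$.

Finally, we prove item 2. Suppose that $\kappa(\bar m)\le\kappa(M)$. If $m\le m_*$, item 1 applies. If $m>m_*$, take $u=m$ and $N$ large. Every positive solution $w$ then has $w_N\le v_N=m$, which violates \eqref{eq:volt}.

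If instead $\kappa(M)<\kappa(\bar m)$, take $u=M$ and $N$ large. Now $b$ is negative and increasing, so $I_1<\dots<I_N<0$ and therefore $p>0$. Every positive solution satisfies $w=1+Z(p/w)\ge1$, so it equals $v$. But $v_N=M$ violates \eqref{eq:volt}. For both choices of $u$, \eqref{eq:limit} gives the required bound on $\sigma(p)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unique}}
\begin{proof}
For a vector $x$ with $x_0=0$, summation by parts gives $x^\top H(v)x=\sum_{nk}g_{nk}q_{nk}$, where
\[
q_{nk}=(\Delta x)^2+\Delta v\,\Delta(x^2/v).
\]
Along a path $(V,z)$, put $X=Vz$. Expanding \eqref{eq:metric} shows that
\begin{equation}\label{eq:key}
\Omega=\dot V^2+\frac12\Big(\dot X^2+\dot V\frac{d}{ds}\frac{X^2}V\Big).
\end{equation}
Suppose that $m\le v\le M$ and $0\le x\le v$. For a line $nk$, let $(V,X)$ interpolate linearly between $(v_k,x_k)$ and $(v_n,x_n)$ over $s\in[0,1]$. The path $(V,X/V)$ stays in the rectangle, and \eqref{eq:key} gives
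\begin{equation}\label{eq:edge}
(\Delta v)^2+\tfrac12q_{nk}=\int_0^1\Omega\,ds\ge\Big(\int_0^1\sqrt\Omega\,ds\Big)^2 .
\end{equation}

First, we prove items 1 and 2. Let $m\le v\le M$, and suppose that $x^\top H(v)x\le0$ for some $x\ne0$. The off-diagonal entries of $H$ are nonpositive, so we may replace $x$ by $|x|$. We scale it so that $\max_nx_n/v_n=1$.

Let $h_n$ be the infimum of the lengths of paths in the rectangle from $(1,0)$ to $(v_n,x_n/v_n)$. Then $h_0=0$ and $\max_nh_n\ge D$. By the triangle inequality and \eqref{eq:edge}, $(\Delta h)^2\le(\Delta v)^2+\frac12q_{nk}$ on every line. With \eqref{eq:cs}, this yields
\[
D^2/R\le L(h)\le L(v)+\tfrac12x^\top H(v)x\le L(v).
\]
Hence $H$ is positive definite on the set in item 1. That set is convex, so $P$ is injective on it by \eqref{eq:mid}. Under \eqref{eq:rated}, it contains every state that satisfies the non-strict security constraints. This proves item 2.

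Next, we prove item 3. Fix $\varepsilon>0$, and take a nearly shortest path from $(1,0)$ to $z=1$, parametrized so as to be $C^1$ on $[0,1]$. For small $\delta>0$, replace $V$ by $1+(1-\delta)(V-1)$, and then reparametrize proportionally to $\int(\sqrt\Omega+\delta)$. We obtain a $C^1$ path on $[0,1]$ with
\[
m<V<M,\qquad\int_0^1\Omega\,ds<D^2+\varepsilon .
\]

Consider a feeder of $N$ lines of conductance $N$, with $v_n=V(n/N)$ and $x_n=X(n/N)$. Let $L_j$ and $Q_j$ be the sums of $g(\Delta v)^2$ and of $gq$ over the first $j$ lines. By \eqref{eq:key}, $L_N+Q_N/2\to\int_0^1\Omega$. Choose $N$ so large that $L_N+Q_N/2<D^2+\varepsilon$ and each line dissipates less than $\varepsilon$. By \eqref{eq:edge}, $L_j+Q_j/2$ is nondecreasing in $j$. There are two cases.
\begin{itemize}
\item If $Q_N<0$, cut the feeder at the first $j$ with $Q_j<0$. Since $Q_{j-1}\ge0$, we have $L_j<D^2+2\varepsilon$.
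\item If $Q_N\ge0$, let $\ell=Q_N/2+\varepsilon$, and recall that $x_N=v_N$. Append a line of conductance $\ell/(\eta v_N)^2$, and set $v_{N+1}=(1+\eta)v_N$ and $x_{N+1}=(1-\eta)v_N$. This adds $\ell$ to the loss, $-2\ell(1-\eta)/(1+\eta)$ to $Q_N$, and $O(\eta^2)$ to $R$. We take $\eta>0$ small.
\end{itemize}
In both cases we obtain a feeder and a state that satisfies \eqref{eq:volt}, with
\[
R\le1+\varepsilon,\quad L(v)<D^2+2\varepsilon,\quad x^\top H(v)x<0 .
\]
Since $H(1)=Y$ is positive definite, $H$ is singular at $\bar v=1+\theta(v-1)$ for some $\theta\in(0,1)$. This state also satisfies \eqref{eq:volt}, and $L(\bar v)\le L(v)$.

Choose current limits slightly above the magnitudes of the currents at $\bar v$, and a small nonzero $\xi\in\ker J(\bar v)$. The states $\bar v\pm\xi$ are secure, and they have the same injections by \eqref{eq:mid}. As $\varepsilon$ is arbitrary, item 3 follows.
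\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}
\begin{proof}
First, we show that \eqref{eq:metric} is the Euclidean metric in suitable coordinates. Let $\alpha=(\arcsin z)/\sqrt2\in[0,\omega]$ and
\[
\Gamma(z)=\big(\sqrt{1-z^2}+\ii\sqrt2\,z\big)e^{-\ii\alpha}.
\]
Then $\Gamma'(z)=\ii e^{-\ii\alpha}/\sqrt2$. For $\zeta=V\Gamma(z)$, we get
\[
e^{\ii\alpha}\dot\zeta=\sqrt{1-z^2}\,\dot V+\frac{\ii}{\sqrt2}(V\dot z+2z\dot V),
\]
so $|\dot\zeta|^2=\Omega$.

A path in the definition of $D$ starts at $\zeta=1$. It ends at $\zeta=\ii\rho e^{-\ii\omega}$ for some $\rho\ge\sqrt2\,m$. The squared distance between these points is $\cos^2\omega+(\rho-\sin\omega)^2$. Its minimum is $\Lambda(m)$, attained at $\rho=\mu$. Thus $D^2\ge\Lambda(m)$. The path $V=1$, $z=s$ gives $D^2\le1/2$.

Second, assume \eqref{eq:fit}. We have $\operatorname{Im}(\bar\Gamma\Gamma')=\sqrt{(1-z^2)/2}$, so $\arg\Gamma$ increases strictly from $0$ to $\pi/2-\omega$. Hence $(V,z)\mapsto\zeta$ maps $(0,\infty)\times[0,1]$ homeomorphically onto a sector without its vertex, and the inverse is smooth where $z<1$. The segment from $1$ to $\ii\mu e^{-\ii\omega}$ lies in this sector. We claim that $m\le V\le M$ along it.

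For $\gamma\in[0,\omega)$, the derivative of $\operatorname{Re}(e^{\ii\gamma}\Gamma(z))$ is $\sin(\alpha-\gamma)/\sqrt2$. The minimum is thus at $\alpha=\gamma$, and
\begin{equation}\label{eq:support}
\operatorname{Re}(e^{\ii\gamma}\zeta)\ge V\cos(\sqrt2\gamma),
\end{equation}
with equality if $\alpha=\gamma$. The left side is affine along the segment, and $V\ge m$ at both ends. At an interior point, choosing $\gamma$ equal to its own $\alpha$ therefore gives $V\ge m$. For $\gamma=\beta$, the left side has the end values $\cos\beta$ and $\mu\sin(\omega-\beta)$. So \eqref{eq:fit} and \eqref{eq:support} give $V\le M$.

Now follow the segment until $z=1-\delta$, and then raise $z$ to $1$ at constant $V$. This path is piecewise $C^1$, stays in the rectangle, and has length at most $\sqrt{\Lambda(m)}+M\delta/\sqrt2$. Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ac}}
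\begin{proof}
Write $j\succ n$ if bus $j$ is strictly downstream of bus $n$, and let $n^-$ be the parent of $n$. For $\ell\in\mathbb R^N$, put $U_0=1$ and
\begin{align*}
T_n&=F_n+\sum_{j\succ n}\underline z_j\ell_j,\\
U_n&=U_{n^-}-2\operatorname{Re}(\underline z_n\bar T_n)-r_n^2\ell_n .
\end{align*}
On a tree, solutions with nonzero voltages correspond to vectors $\ell$ with $U>0$ and $\ell=|T|^2/U$ \cite{FL}. Under this correspondence, $\ell=|I|^2$, $U=|v|^2$, and
\begin{equation}\label{eq:recover}
v_{n^-}=v_n(1+\underline z_n\bar T_n/U_n).
\end{equation}

First, apply Theorem~\ref{thm:exist} to the DC tree with resistances $r_n$ and downstream demands $|F_n|$. Let $\hat\ell,\hat T,\hat U$ describe its solution. For $0\le\ell\le\hat\ell$, we have $|T|\le\hat T$ and $U\ge\hat U>\bar m^2$. Hence $\ell\mapsto|T|^2/U$ maps this box into itself, and Brouwer's theorem gives item 1.

Second, let $v$ belong to the set in item 2. Define a DC state by $\hat v_0=1$ and $\hat v_n=\hat v_{n^-}-r_n|I_n|$. By Cauchy--Schwarz and the triangle inequality, $1-\cos\omega<\hat v\le|v|$. The state $\hat v$ satisfies \eqref{eq:universal}. For $y\in\mathbb R^N$, let $W_0=0$ and
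\begin{gather*}
S_n=\sum_{j\succ n}r_jy_j,\qquad W_n=W_{n^-}+2r_nS_n+r_n^2y_n,\\
(Ay)_n=\frac{2|I_n|}{\hat v_n}S_n+\frac{|I_n|^2}{\hat v_n^2}W_n .
\end{gather*}
This defines a nonnegative matrix $A$.

Suppose that a variation $\delta v\ne0$ leaves the AC injections fixed to first order. Then $\delta\ell\ne0$; otherwise $\delta T=\delta U=0$, and \eqref{eq:recover} gives $\delta v=0$. Differentiating $\ell=|T|^2/U$ gives $|\delta\ell|\le A|\delta\ell|$. So $A$ has spectral radius at least $1$.

We now use a Perron--Frobenius continuation, as in \cite{ABD}. When all the $|I_n|$ are scaled down to zero, $\hat v$ and $A$ vary continuously, and $A$ tends to $0$. At some stage, therefore, $Ay=y$ for some real $y\ne0$. Let $\hat I$ be the currents at this stage, and put
\[
x_n=-\frac{W_n}{2\hat v_n},\qquad\iota_n=\frac{S_n-\hat I_nx_n}{\hat v_n}.
\]
Then $y_n=2\hat I_n\iota_n$, and the recursion for $W$ becomes
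\[
\hat v_{n^-}x_{n^-}=(\hat v_n+r_n\hat I_n)(x_n+r_n\iota_n).
\]
Hence $x_{n^-}-x_n=r_n\iota_n$. It follows that $\iota$, $S$ and $y$ are the variations of $\hat I$, $\hat v\hat I$ and $\hat I^2$ in the direction $x$. In particular, $x\ne0$. The downstream demands have variation $S_n-\sum_{j\succ n}r_jy_j=0$, so $J(\hat v)x=0$. This is impossible under \eqref{eq:universal}.

The AC Jacobian is therefore non-singular on the set in item 2. That set is convex, and the AC injections are quadratic in the real and imaginary parts of $v$. Thus \eqref{eq:mid} gives uniqueness.
\end{proof}

\end{document}
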